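# The Correctable Fraction of Long Phased-Bursts Near the Sphere-Packing Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the fraction of long phased-burst errors that a binary code can correct near Fong's sphere-packing bound is determined. Every subblock of length $v$ may contain an end-around burst of length at most $u$, where $u\ge v/2$ and $v-u-\log_2v\to\infty$, and all such error patterns are equally likely. If the code size is a constant $\lambda$ times the bound, then no code, linear or not, is decoded correctly with probability above $(1-e^{-\lambda})/\lambda+o(1)$. Almost all linear codes of that size attain this value, which is $1-1/e$ at the bound itself. The optimum is also found for every fixed list size. For a fixed number of subblocks, the formula is exceeded at all large $\lambda$ if the bursts cannot occupy all subblocks at once, or if $u/v$ stays below a constant less than one half.**

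***Index Terms*—Multiple phased-burst correction, cyclic burst error, Abramson bound, random coding, list decoding.**

## I. Introduction

Errors on wireless links and in storage devices often arrive in bursts, and the efficiency of a code against them is usually measured by counting error patterns. For single burst correction (SBC) this gives the Abramson bound, which applies to bursts of up to about half the block length. Fong [1] removed that restriction by identifying a burst through its longest error free gap. The result is a sphere-packing bound for SBC and multiple phased-burst correction (MPBC) codes that allows a positive rate for much longer bursts.

If every subblock may carry a burst of half its length, however, then every word is a sum of two error patterns. By Reiger's argument [2], no code with two codewords corrects them all. The goal of this paper is to answer the question that remains: *what fraction of the long bursts counted in [1] can be corrected by a code whose size is near the bound?*

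The later bounds in [3] and [4] concern the correction of every pattern. That suitable codes correct *most* bursts of length close to their redundancy goes back to Gallager [5, Sec. 6.10], and [6] gives recent decoders of this kind. For a code whose size is $\lambda$ times the sphere-packing bound, random coding gives success probability $(1-e^{-\lambda})/\lambda$. The meta-converse of [7] gives only the upper bound $\min(1,1/\lambda)$. Barman and Fawzi [8] proved that the optimum is at least $1-1/e$ times the meta-converse on any channel. They showed this to be tight on a specially built channel, on which all codes of a given size are equivalent.

It is shown here that the random coding value is the asymptotic optimum for long bursts. The assumptions are that every subblock may be hit and that the gap is longer than the zero strings that occur by chance. Thus a classical channel exhibits the worst case of [8]. For SBC in this range, the least redundancy at any fixed error probability follows to within $o(1)$ bits. The main contribution is the converse, which holds for all codes.

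## II. Preliminaries

The error patterns are described first, followed by the measure of performance.

A binary word of length $n=tv$ is divided into $t$ subblocks of length $v$. Positions in a subblock are taken modulo $v$, and $[a,b)$ denotes $\{a,\dots,b-1\}$. The maximum burst length is $u$, where $1\le u<v$, and the *gap* is $g=v-u$. The sets $W_j=[j,j+g)$ are called *windows*.

Following [1], let $\mathcal B$ consist of the zero word and all non-zero words of length $v$ whose longest end-around zero string is unique and has length at least $g$. The MPBC error set $\mathcal E$ consists of the words that have every subblock in $\mathcal B$ and at most $M$ non-zero subblocks. The proofs below also apply if the uniqueness requirement is dropped.

Let $\mathcal B_j$ be the set of $2^{u-1}$ words with a one at position $j-1$ and zeros on $W_j$. Every non-zero word of $\mathcal B$ lies in some $\mathcal B_j$, and every word in exactly one $\mathcal B_j$ lies in $\mathcal B$. Two of these sets either are disjoint or prescribe disjoint sets of positions. Therefore
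$$v2^{u-1}(1-v2^{-g-1})\le|\mathcal B|\le v2^{u-1}+1, \tag{1}$$
and the lower bound already holds for the words in exactly one $\mathcal B_j$. Unless stated otherwise, limits are taken with
$$v\to\infty,\qquad v2^{-g}\to0. \tag{2}$$

The *load* of a code $\mathcal C\subseteq\{0,1\}^n$ is $\lambda=|\mathcal C||\mathcal E|2^{-n}$. Apart from its bookkeeping of bursts of weight one and two, the gap constrained bound of [1] is the inequality $\lambda\le1$.

A uniformly chosen codeword is sent, and an independent, uniformly chosen pattern of $\mathcal E$ is added. Let $P_L(\mathcal C)$ be the largest probability with which a decoder can place the sent word in a list of size $L$. For a linear code, $P_1$ is the largest fraction of $\mathcal E$ that can be chosen as coset leaders.

Given a received word $y$, the $N(y)=|\mathcal C\cap(y+\mathcal E)|$ candidate codewords are equally likely. Hence
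$$P_L(\mathcal C)=\frac{\Gamma_L(\mathcal C)}{\lambda},\qquad \Gamma_L(\mathcal C)=2^{-n}\sum_y\min(N(y),L). \tag{3}$$

Finally, let $\Phi_L(\lambda)=\mathbb E\min(Z,L)$, where $Z$ is Poisson with mean $\lambda$. In particular, $\Phi_1(\lambda)=1-e^{-\lambda}$. Since $\Phi_L'(\lambda)=\Pr(Z<L)$, the function $\Phi_L$ is concave and increases from $0$ to $L$.

## III. Bounds on the Correctable Fraction of Multiple Phased-Bursts

In this section, an upper bound on $P_L$ is developed and shown to be attained. Its two main hypotheses are then examined. The bound rests on the following statement about one subblock.

**Theorem III.1.** *For every integer $L\ge1$ and every $\eta>0$ there is a $g_0$ with the following property. Let $g\ge g_0$ and $v\ge2g$, and let $\mathcal D$ be a list of $K$ words of length $v$, with repetitions allowed. For a uniformly random word $x$, let $N(x)$ count the members of $\mathcal D$ that agree with $x$ on at least one window. Then*
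$$\mathbb E\min(N(x),L)\le\Phi_L(Kv2^{-g-1})+\eta. \tag{4}$$

*Proof:* See Appendix A. ∎

The proof replaces the agreements on a short stretch of windows by a Poisson variable whose mean depends on $x$. By concavity, a varying mean is no better than a constant one. The replacement goes unnoticed by the other windows because, when $v\ge2g$, almost none of them meets both ends of a given window. The difficulty is that the words of $\mathcal D$ may cluster, so the length of a stretch must be chosen to suit $\mathcal D$.

The MPBC bound can now be obtained.

**Theorem III.2.** *Fix $L$, and assume (2), $u\ge v/2$ and $M=t$. Every code $\mathcal C$ of load $\lambda$ satisfies*
$$P_L(\mathcal C)\le\frac{\Phi_L(\lambda)+o(1)}{\lambda}, \tag{5}$$
*where the $o(1)$ term is uniform in $t$ and $\mathcal C$.*

*Proof:* Let $y=(y_1,\dots,y_t)$ be uniform, and condition on $y_2,\dots,y_t$. Let $\mathcal D$ list the first subblocks of the codewords $c$ with $y_i+c_i\in\mathcal B$ for all $i\ge2$. Its length $K$ has mean $|\mathcal C|(|\mathcal B|2^{-v})^{t-1}$. Thus $Kv2^{-g-1}$ has mean $\beta\lambda$, where $\beta=v2^{u-1}/|\mathcal B|\to1$ by (1).

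Every candidate codeword contributes a member of $\mathcal D$ that agrees with $y_1$ on a window. Theorem III.1 and concavity give
$$\Gamma_L(\mathcal C)\le\Phi_L(\beta\lambda)+o(1)\le\max(1,\beta)\,\Phi_L(\lambda)+o(1).$$
Since $\Phi_L\le L$, (5) follows from (3). ∎

**Theorem III.3.** *Under the assumptions of Theorem III.2, let $k$ be such that $\lambda=|\mathcal E|2^{k-n}$ stays between two positive constants. Then all but an $o(1)$ fraction of the $(n,k)$ linear codes have $P_L(\mathcal C)=\Phi_L(\lambda)/\lambda+o(1)$.*

*Proof:* See Appendix B. ∎

The resulting limits are shown in Table I. In each of the last four columns, counting alone would permit every burst to be corrected.

**Table I.** Optimal success probability as $v\to\infty$

| Parity bits in excess of the sphere-packing bound | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $L=1$ | 0.432 | 0.632 | 0.787 | 0.885 | 0.940 |
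| $L=2$ | 0.729 | 0.896 | 0.967 | 0.991 | 0.998 |

Shorter bursts, and bursts in fewer subblocks, are now considered. In both cases the bound (5) fails.

**Theorem III.4.** *Fix $1\le M\le t$ and $\delta>0$. Assume (2), and suppose that either $M<t$ or $u\le(\frac12-\delta)v$. There are constants $\gamma>0$ and $\lambda_1$, depending only on $t,M,\delta$, such that for every fixed $\lambda\ge\lambda_1$ there are codes, not necessarily linear, with load $\lambda+o(1)$ and*
$$\Gamma_1(\mathcal C)\ge1-\exp\!\big(-e^{\gamma\lambda^{1/M}}\big)>1-e^{-\lambda}. \tag{6}$$

*Proof:* See Appendix C. ∎

Consequently, for fixed $t$, $M$ and $\alpha\in(0,1)$, with $u=\lceil\alpha v\rceil$, the random coding value of $P_1$ is asymptotically optimal at every load if and only if $M=t$ and $\alpha\ge\frac12$. The half length constraint, which appears in [1] as a condition for describing bursts unambiguously, is therefore also the threshold for the optimality of random coding.

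## IV. Single Burst Correction and Covering Bounds

In this section, the special case $M=t=1$ is considered, so that $n=v$. For $0<\varepsilon<1$, let $\lambda_\varepsilon$ be the unique positive solution of $(1-e^{-\lambda})/\lambda=1-\varepsilon$.

**Corollary 1.** *Fix $\varepsilon$, and assume (2) and $u\ge n/2$. The least redundancy of a code with $P_1(\mathcal C)\ge1-\varepsilon$ is*
$$n-\log_2|\mathcal C|=u-1+\log_2n-\log_2\lambda_\varepsilon+o(1). \tag{7}$$

*Proof:* The function $(1-e^{-\lambda})/\lambda$ is strictly decreasing, so (5) limits the load to $\lambda_\varepsilon+o(1)$. Conversely, $K$ independent uniform codewords leave, on average, a fraction at most $\exp(-K|\mathcal B|2^{-n})$ of the words without a candidate. Replacing repeated codewords by new ones does not increase this fraction. Since $|\mathcal B|2^{-n}\to0$, every fixed load below $\lambda_\varepsilon$ is asymptotically achievable. Now apply (1). ∎

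The first three terms of (7) are those of the Abramson bound, and the fourth is the correction required for long bursts.

A code is *burst-covering* [9] if every word agrees with some codeword on a window. The general counting bounds of [9, Thms. 17 and 18] show that a linear code of this kind has density $|\mathcal C|n2^{-g-1}$ at least $1$. Taking $L=1$ in (4) shows that the density is at least $\ln(1/\eta)$ when $n/2\ge g\ge g_0$. This gives the following improvement.

**Corollary 2.** *If $u\ge n/2$ and $g\to\infty$, then the least density of a burst-covering code, linear or not, tends to infinity.*

## V. Conclusion

The best probability of correcting a uniformly random phased-burst pattern has been found asymptotically, for codes within a constant factor of the sphere-packing bound. The result applies under (2) when every subblock may be hit and the maximum burst length is at least half a subblock. In this range, almost every linear code is asymptotically as good as the best nonlinear code.

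The error term given by the proof decays very slowly, so Table I is not a numerical guarantee at practical lengths. The exact optimum for $M<t$ or $u<v/2$ is not determined here.

## Appendix A: Proof of Theorem III.1

The tools are Lindeberg's replacement method, Doob's maximal inequality, and a pigeonhole choice of scale like that used in regularity lemmas.

Put $\lambda=Kv2^{-g-1}$. Choose $\lambda_0>0$ with $\Phi_L(\lambda_0)\ge L-\eta$. It may be assumed that $\lambda\le\lambda_0$, since otherwise (4) is trivial.

Say that $x$ *hits* the pair $(c,j)$, where $c$ is a member of $\mathcal D$, if $x+c\in\mathcal B_j$. Each position $j$ receives $\lambda/v$ hits on average. If $x\notin\mathcal D$, then $N(x)$ is at most the number of hits. Also, $\Pr(x\in\mathcal D)\le K2^{-v}\le\lambda_02^{-g}$.

Write $\mathbb E_S$ for expectation conditioned on the coordinates $x_S$, and put $\|f\|^2=\mathbb Ef^2$. Independence of the coordinates gives $\mathbb E_S\mathbb E_T=\mathbb E_{S\cap T}$. If $f$ depends only on $x_S$ and $f'$ only on $x_T$, then
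$$\mathbb E[ff']=\mathbb E\big[\mathbb E_{S\cap T}f\cdot\mathbb E_{S\cap T}f'\big]\le\tfrac12\|\mathbb E_{S\cap T}f\|^2+\tfrac12\|\mathbb E_{S\cap T}f'\|^2. \tag{8}$$

**Step 1: Poisson replacement.** For $0\le i<q$, let $H_i$ and $\mu_i$ be non-negative functions of $x$, with $H_i$ integer valued and $\sum_i\mathbb E\mu_i\le\lambda$. Let $\Pi_i$ be independent unit rate Poisson processes, independent of $x$, and set
$$Q_i=\Pi_i(\mu_i),\qquad R_i=\sum_{i'<i}Q_{i'}+\sum_{i'>i}H_{i'}.$$
Replacing one term at a time gives
$$\begin{aligned}
\min\Big(\sum_iH_i,L\Big)-\min\Big(\sum_iQ_i,L\Big)&=\sum_i\big[\min(R_i+H_i,L)-\min(R_i+Q_i,L)\big]\\
&\le\sum_i\big(H_i-\mathbf 1[Q_i\ge1]\big)\mathbf 1[R_i<L].
\end{aligned}$$
Given $x$ and $R_i$, the probability that $Q_i\ge1$ is at least $\mu_i-\mu_i^2/2$. Moreover, $\mathbb E\min(\sum Q_i,L)=\mathbb E\Phi_L(\sum\mu_i)\le\Phi_L(\lambda)$ by Jensen's inequality. Hence
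$$\mathbb E\min\Big(\sum_iH_i,L\Big)\le\Phi_L(\lambda)+\frac12\sum_i\mathbb E\mu_i^2+\sum_i\mathbb E\big[(H_i-\mu_i)\mathbf 1[R_i<L]\big]. \tag{9}$$

**Step 2: Short windows.** Fix $A\ge4$ with $(\lambda_0^2+3\lambda_0)/\sqrt A\le\eta/2$, and suppose first that $v\ge Ag$. Take $\ell=\lceil\sqrt{vg}\rceil$ and $q=\lfloor v/\ell\rfloor$. Let $H_i$ count the hits at positions in $[i\ell,(i+1)\ell-g)$, and let $\mu_i=\mathbb EH_i$.

The $H_i$ depend on disjoint sets of coordinates, so the last sum in (9) vanishes. Also, $\frac12\sum\mu_i^2\le\lambda^2\ell/(2v)\le\lambda_0^2/\sqrt A$. At most $\ell+gv/\ell$ positions were omitted, and they receive at most $3\lambda_0/\sqrt A$ hits on average. This proves (4) for large $g$.

From now on, $2g\le v<Ag$.

**Step 3: Removing clustered pairs.** For a set $S$ of positions, define
$$\rho_S(x)=2^{|S|-g}\,\#\{c\in\mathcal D:c_S=x_S\}.$$
Then $\mathbb E_T\rho_S=\rho_{S\cap T}$ and $\mathbb E\rho_S=2\lambda/v$. Put $h=\lfloor g/2\rfloor$, and for $1\le d\le h$ let
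$$W_j^{+d}=[j+d,j+g),\qquad W_j^{-d}=[j,j+g-d).$$
Let $\Lambda$ be a constant to be chosen. Call $(c,j)$ *heavy* if $\sum_{d=1}^h\rho_{W_j^{+d}}(c)>\Lambda$ or $\sum_{d=1}^h\rho_{W_j^{-d}}(c)>\Lambda$, and *light* otherwise. It is claimed that
$$\Pr(x\text{ hits a heavy pair})\le16\lambda_0/\Lambda. \tag{10}$$

To see this, let $F=\sum_j\rho_{W_j}$, which has mean $2\lambda$. For a starting position $a$, reveal $x_a,x_{a+1},\dots$ in turn, and call $a$ *bad* if the conditional expectation of $F$ ever exceeds $\Lambda$. By Doob's inequality, the expected number of bad positions is at most $2\lambda v/\Lambda$.

Suppose that $x$ hits a pair $(c,j)$ whose first sum exceeds $\Lambda$, and let $j+g+h-v\le a\le j$. The revealed interval $[a,j+g)$ meets $W_{j+d}$ exactly in $W_j^{+d}$ for each $1\le d\le h$, and $x$ agrees with $c$ there. So $a$ is bad. There are at least $v/4$ such $a$, so this event has probability at most $8\lambda/\Lambda$. Revealing in the opposite direction treats the second sum and proves (10).

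Let $N_j$ count the light pairs $(c,j)$ that $x$ hits. Let $G_j$ count the light pairs $(c,j)$ with $c_{W_j}=x_{W_j}$. Thus $N_j\le G_j\le\rho_{W_j}$. Put $\kappa=4\Lambda\lambda_0$ and
$$b_j(d)=2^{-g}\sum_{c:\,(c,j)\text{ light}}\big(\rho_{W_j^{+d}}(c)+\rho_{W_j^{-d}}(c)\big).$$
By the definition of a light pair,
$$\sum_{d=1}^hb_j(d)\le2\Lambda K2^{-g}\le\kappa/v. \tag{11}$$

Whenever $T\cap W_j$ is contained in $W_j^{+d}$ or in $W_j^{-d}$,
$$\|\mathbb E_TG_j\|^2\le b_j(d)\qquad\text{and}\qquad\|\mathbb E_TG_j\|^2\le\frac{\kappa}{vd}. \tag{12}$$
Indeed, let $S$ be the containing set. Since $0\le\mathbb E_SG_j\le\rho_S$,
$$\|\mathbb E_TG_j\|^2\le\|\mathbb E_SG_j\|^2\le\mathbb E[\rho_SG_j]\le b_j(d).$$
The hypothesis remains true when $d$ is replaced by any $d'\le d$. Averaging over $1\le d'\le d$ and using (11) gives the second inequality.

**Step 4: Choosing the scale.** Fix integers $p\ge1$ and $q_1\ge10A$, and let $q_{m+1}=q_m^6$. For each $q\in\{q_1,\dots,q_p\}$, set
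$$s=\lfloor v/q^5\rfloor,\qquad w=q^3s,\qquad\ell=q^4s.$$
Note that $\ell\le v/q\le g/10$. For large $g_0$, the $p$ ranges $\{s,\dots,\ell\}$ are disjoint subsets of $\{1,\dots,h\}$. By (11), one choice of $q$ satisfies
$$\sum_j\sum_{d=s}^{\ell}b_j(d)\le\kappa/p. \tag{13}$$

Fix this $q$. For $0\le i<q$, *stage $i$* starts at $i\ell$ and uses the positions $J_i=[i\ell+w,(i+1)\ell-w)$. At most $2v/q+q^5$ positions are omitted. Apply (9) with
$$H_i=\sum_{j\in J_i}N_j,\qquad\mu_i=\sum_{j\in J_i}\pi_j,\qquad\pi_j=\mathbb E_{[j+s,\,j+g-s)}N_j.$$

For $j\le j'$ in $J_i$, put $d=j'-j+s$, so that $s\le d\le\ell$. The intervals on which $\pi_j$ and $\pi_{j'}$ depend intersect in $[j'+s,j+g-s)$. This set lies in both $W_j^{+d}$ and $W_{j'}^{-d}$. By (8) and (12), $\mathbb E[\pi_j\pi_{j'}]\le\frac12(b_j(d)+b_{j'}(d))$. Summing and using (13) gives
$$\frac12\sum_i\mathbb E\mu_i^2\le\kappa/p. \tag{14}$$

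**Step 5: Separating the two ends of a stage.** It remains to bound the last sum in (9). Fix $i$, and rotate the positions so that stage $i$ starts at $0$. Let
$$X=[0,\ell),\qquad Y=[g,g+\ell).$$
Any other stage starts at some $a$ with $\ell\le a\le v-\ell$, and depends only on the coordinates in $[a,a+\ell+g)$. If $a\ge g+\ell$, these coordinates avoid $Y$. If $a\le g-\ell$, they avoid $X$, because $v\ge2g$. At most two stages remain, and they are called *opposite*. Split $R_i=R'+R''+R'''$ according to these three cases.

Let $j\in J_i$, and let $j'$ belong to an opposite stage. Then $|j'-j-g|<2\ell$. Since $v\ge2g$, the set $W_j\cap W_{j'}$ is either empty or a single end segment of both windows, of length at most $2\ell\le g-h$.

Now $N_j$ and $\pi_j$ are each bounded by a conditional expectation of $G_j$ given a subset of $W_j$, and likewise for $j'$. So (8) and (12), with $d=h$, give
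$$\mathbb E[ff']\le\frac{\kappa}{vh}\qquad\text{for }f\in\{N_j,\pi_j\},\ f'\in\{N_{j'},\pi_{j'}\}.$$
Deleting $R'''$ therefore changes the $i$th term of the last sum in (9) by at most
$$\mathbb E[(H_i+\mu_i)R''']\le\frac{4\ell^2\kappa}{vh}\le\frac{12A\kappa}{q^2}. \tag{15}$$

Next, condition on the Poisson processes and write
$$\mathbf 1[R'+R''<L]=\sum_{m=0}^{L-1}\mathbf 1[R'=m]\,\mathbf 1[R''<L-m].$$
Each of the $L$ terms is a product $UV$ of functions of $x$ with values in $[0,1]$, where $U$ does not depend on $x_Y$ and $V$ does not depend on $x_X$.

**Step 6: Bounding a product term.** For such $U$ and $V$, it is claimed that
$$\big|\mathbb E[(H_i-\mu_i)UV]\big|\le3\sqrt\kappa/q^2. \tag{16}$$
For $0\le z\le\ell$, let $U_z$ be the average of $U$ over the coordinates in $[0,z)$. Let $V_z$ be the average of $V$ over those in $[g+z,g+\ell)$. If $f$ depends only on $[z,g+z')$, then $\mathbb E[fUV]=\mathbb E[fU_zV_{z'}]$, since each averaged coordinate affects only one factor. Hence, for $j\in J_i$,
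$$\begin{aligned}
\mathbb E[N_jUV]&=\mathbb E[N_jU_{j-1}V_j],\\
\mathbb E[\pi_jUV]&=\mathbb E[\pi_jU_{j+s}V_{j-s}]=\mathbb E[N_jU_{j+s}V_{j-s}].
\end{aligned}$$
The last equality holds because $\pi_j$ is obtained from $N_j$ by averaging over coordinates on which $U_{j+s}V_{j-s}$ does not depend. It follows that
$$\big|\mathbb E[(N_j-\pi_j)UV]\big|\le\mathbb E\big[G_j\,|U_{j-1}-U_{j+s}|\big]+\mathbb E\big[G_j\,|V_j-V_{j-s}|\big].$$

The first difference does not depend on $x_Y$, and $W_j\setminus Y\subseteq W_j^{-w}$. The second does not depend on $x_X$, and $W_j\setminus X\subseteq W_j^{+w}$. Average $G_j$ over $Y$ in the first term and over $X$ in the second. By (12) and the Cauchy–Schwarz inequality, the right side is at most
$$\sqrt{\frac{\kappa}{vw}}\;\big(\|U_{j-1}-U_{j+s}\|+\|V_j-V_{j-s}\|\big).$$

The successive differences of $(U_z)$ are orthogonal, and their squared norms sum to at most $1$. The same is true of $(V_z)$. Thus
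$$\sum_{j\in J_i}\|U_{j-1}-U_{j+s}\|^2\le s+1,\qquad\sum_{j\in J_i}\|V_j-V_{j-s}\|^2\le s.$$
Summing over $j$ and applying Cauchy–Schwarz again gives the bound $3\sqrt{\kappa\ell s/(vw)}\le3\sqrt\kappa/q^2$. This is (16).

**Step 7: Collecting the errors.** Unless $x\in\mathcal D$ or $x$ hits a heavy pair, $N(x)$ is at most $\sum_iH_i$ plus the number of hits at omitted positions. By (9), (10) and (14)–(16), the quantity $\mathbb E\min(N,L)-\Phi_L(\lambda)$ is at most
$$L\lambda_02^{-g}+\frac{16L\lambda_0}{\Lambda}+\frac{\kappa}{p}+\frac{2\lambda_0+12A\kappa+3L\sqrt\kappa}{q_1}+\frac{\lambda_0q_p^5}{v}.$$
Choosing first $\Lambda$, then $p$ and $q_1$, and finally $g_0$ makes this smaller than $\eta$. ∎

## Appendix B: Proof of Theorem III.3

The method of moments is used. Let $z_1,z_2$ be independent and uniform in $\mathcal E$, and put
$$\theta=\max_z\Pr(z_1+z_2+z\in\mathcal E).$$
It is first shown that $\theta\to0$, using only the first subblock.

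By (1) and (2), the first subblock of $z_i$ is within total variation distance $o(1)$ of a uniform word of $\mathcal B_{j_i}$, where $j_1,j_2$ are independent and uniform. Fix a window $W_j$, and let $d_i$ be the smaller of $g$ and the cyclic distance from $j$ to $j_i$. Given $j_1$ and $j_2$, at least $\max(d_1,d_2)-1$ coordinates of the sum on $W_j$ are independent and uniform. The sum therefore vanishes on $W_j$ with probability at most $2\cdot2^{-d_1/2}2^{-d_2/2}$. Since $\mathbb E2^{-d_i/2}\le6/v+2^{-g/2}$, a union bound over $j$ gives
$$\theta\le2v\,(6/v+2^{-g/2})^2+o(1)=o(1).$$

Put $r=n-k$. Choose an $r\times n$ binary matrix $\mathbf H$ and a syndrome $\sigma$ independently and uniformly, and let $Z$ count the $z\in\mathcal E$ with $\mathbf Hz=\sigma$. The $m$th factorial moment of $Z$ is a sum over $m$-tuples of distinct patterns. A tuple whose largest affinely independent subset has $a$ members contributes $2^{-ra}$.

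Only $O_m(|\mathcal E|^{m-1})$ tuples are affinely dependent, so the independent ones contribute $\lambda^m+o(1)$. If $a<m$, the tuple is determined by an affine basis up to $O_m(1)$ choices. Furthermore, some sum of at least three basis members lies in $\mathcal E$. There are at most $2^a\theta|\mathcal E|^a$ such bases, so these tuples contribute $O_m(\theta\lambda^a)=o(1)$.

Along any subsequence on which $\lambda$ converges, $Z$ therefore has a Poisson limit. Hence $\mathbb E\min(Z,L)=\Phi_L(\lambda)+o(1)$.

Since $2^k\ge\lambda2^v/|\mathcal B|\to\infty$, the matrix $\mathbf H$ has full rank with probability $1-o(1)$. In that case its kernel $\mathcal C$ is a uniform $(n,k)$ linear code, and $\Gamma_L(\mathcal C)$ is the average of $\min(Z,L)$ over $\sigma$. So the mean of $\Gamma_L$ over all $(n,k)$ linear codes is $\Phi_L(\lambda)+o(1)$. By Theorem III.2, no code exceeds this mean by more than $o(1)$. Markov's inequality completes the proof. ∎

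## Appendix C: Proof of Theorem III.4

Both constructions adapt the semi-direct sum of [10] and [11], in which a second code covers the words that a first code misses.

The following standard fact is used. If $\mathcal A\subseteq\{0,1\}^m$ is non-empty and $\mu\ge1$, then there is a set $D$ with $|D|2^{-m}\le2\mu/|\mathcal A|$ such that $D+\mathcal A$ misses at most a fraction $e^{-\mu}$ of all words. It is obtained by choosing $\lceil\mu2^m/|\mathcal A|\rceil$ random words. Call such a set a *$\mu$-cover* for $\mathcal A$.

Suppose first that $M<t$. Let $D$ be a $\mu$-cover for $\mathcal B$, let $U$ be the complement of $D+\mathcal B$, and let $D'$ be an $e^{\mu/M}$-cover for $\mathcal B$. Let $\mathcal C$ be the union of
$$\begin{aligned}
\mathcal C_0&=\{c:c_1,\dots,c_M\in D\},\\
\mathcal C_i&=\{c:c_i\in U,\ c_l\in D'\text{ for all }l\le M+1,\ l\ne i\},\qquad1\le i\le M.
\end{aligned}$$
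Since $|\mathcal E|\le\binom tM|\mathcal B|^M$, the load is at most $\binom tM2^M(\mu^M+M)$.

A word $y$ with $y_1,\dots,y_M\notin U$ lies in $\mathcal C_0+\mathcal E$. If $y_i\in U$ for some $i\le M$, then $y\in\mathcal C_i+\mathcal E$ unless one of its first $M+1$ subblocks is outside $D'+\mathcal B$. Therefore
$$1-\Gamma_1(\mathcal C)\le(M+1)\exp(-e^{\mu/M}).$$

Suppose next that $M=t$ and $u\le(\frac12-\delta)v$. Split a subblock into halves of lengths $v_1=\lfloor v/2\rfloor$ and $v_2=\lceil v/2\rceil$. Let $\mathcal A_i$ be the set of bursts of length at most $u$ lying inside half $i$. When padded with zeros these belong to $\mathcal B$, and
$$|\mathcal A_i|\ge(v_i-u+1)2^{u-1}\ge\delta v2^{u-1}\ge\delta|\mathcal B|/2.$$

Let $D_1$ be a $\mu$-cover for $\mathcal A_1$, let $U$ be the complement of $D_1+\mathcal A_1$, and let $D_2$ be an $e^\mu$-cover for $\mathcal A_2$. Define
$$D=\big(D_1\times\{0,1\}^{v_2}\big)\cup(U\times D_2),\qquad\mathcal C=D^t.$$
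The load is at most $(4(\mu+1)/\delta)^t$. A subblock lies in $D+\mathcal B$ if its first half is outside $U$ or its second half is in $D_2+\mathcal A_2$. Therefore $1-\Gamma_1(\mathcal C)\le t\exp(-e^\mu)$.

In both cases the load is at most $a\mu^M$ for a constant $a=a(t,M,\delta)$, and $1-\Gamma_1\le t\exp(-e^{\mu/M})$. Taking $\mu=(\lambda/a)^{1/M}$ gives (6) for a suitable $\gamma$ and all large $\lambda$. Finally, adding a codeword does not decrease $\Gamma_1$ and increases the load by $|\mathcal E|2^{-n}=o(1)$. The load can thus be raised to $\lambda+o(1)$. ∎
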